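\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\ee{\mathrm{e}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\Large\bf Distributed Adaptive Attitude Synchronization of Spacecraft with Arbitrarily Fast Bounded Inertia Variations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\noindent\small{\bf Abstract}: This paper studies attitude synchronization of spacecraft whose inertia matrices are unknown measurable functions of time. The inertias lie between unknown positive bounds, but may jump or vary arbitrarily fast. We give a distributed switching adaptive controller that uses attitudes only and respects any prescribed torque bound. With exact attitude measurements in a common frame and no external disturbances, it brings the spacecraft exponentially to a common rest attitude from every initial state. The directed topology may vary, provided that its integrals over windows of a fixed length uniformly contain a spanning tree, and the links may have unknown bounded delays. No locally Lipschitz, time-invariant, memoryless law achieves such synchronization, even for two spacecraft with rate measurements. With a virtual leader at the root, a reference in the unit ball of modified Rodrigues parameters, with two bounded derivatives, can be tracked with bounded torque for all such inertias if and only if its rate tends to zero. The tracking controller needs a decay envelope for that rate.}

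\section{Introduction}

Consensus of integrators over time-varying directed graphs is well understood \cite{moreau,renbeard,cao}. Attitude synchronization is harder, because the dynamics are nonlinear and the inertia is uncertain. A further difficulty arises when the inertia changes, as it does during deployment or reconfiguration. Such changes can feed energy into the rotation, so the passivity on which most attitude controllers rest \cite{wen,liz,tsi} is lost.

Li and Duan \cite{liduan} treat spacecraft with unknown constant inertias on a fixed directed graph with a spanning tree. Their adaptive controller uses the attitudes, rates and accelerations of the neighbors, and they leave the velocity-free problem open. Later adaptive designs for Lagrangian systems with constant parameters cover delays \cite{nuno} and switching directed graphs \cite{liuhuang,wang,mei}. In \cite{mei}, disturbances are rejected and the neighbors' velocities are not needed, but each agent measures its own velocity. Velocity-free attitude synchronization on a directed graph with constant delays is obtained in \cite{atp} through virtual systems. Global hybrid schemes appear in \cite{gui} for leader-following and in \cite{bt} for undirected trees. A velocity-free scheme with vector measurements on undirected trees is given in \cite{abt}. In these attitude results the inertias are constant.

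Time-varying inertia has been studied for a single spacecraft. Translating on-board components are considered in \cite{weiss}, variations of known form with unknown coefficients in \cite{thakur}, and inertias with a bounded derivative in \cite{cai}. These controllers use the angular velocity. We know of no synchronization theorem that allows unknown inertia variations of unrestricted form and speed, even with full state measurements and unlimited torque.

This paper proves such a theorem. Theorem 1 obtains the conclusion of Theorem 1 in \cite{liduan}, with an exponential rate, when the inertias are merely measurable and lie between unknown positive bounds. Each spacecraft measures and transmits only its attitude, and its torque bound can be chosen freely. Uniformly connected switching topologies and bounded delays are allowed. Theorem 2 shows that locally Lipschitz, time-invariant, memoryless feedback cannot cope with this class of inertias. Theorem 3 determines which references remain trackable, and shows that Theorem 2 in \cite{liduan} cannot be extended to this class for references whose rate does not tend to zero.

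Several ingredients are borrowed. Lead filters replace rate measurements in \cite{liz,tsi}, and the inertial momentum is used as a state in \cite{sal}. Local reference models are used in \cite{atp,wang,mei}. Shadow parameters and hysteresis come from \cite{sj,mst}, and switching a gain when a performance test fails goes back to \cite{fb}. Two steps are specific to this paper. The first is a Lyapunov estimate that never differentiates the inertia. The second shows that gains adapted independently by the spacecraft stop growing, although nobody knows the network and the gains are never compared.

Section 2 describes the model and proves a consensus estimate. Sections 3 and 4 deal with synchronization and tracking. Section 5 works out an example, and Section 6 contains closing comments.

We write $|x|$ for the Euclidean norm, $\|X\|$ for the induced matrix norm, and $X^{l}$ for the $l$-th column of $X$. The matrix $S(x)$ is defined by $S(x)y=x\times y$. The closed unit ball of $\mathbf{R}^3$ is $\mathcal{B}$, and $\Pi$ is the nearest-point projection onto it. Differential equations and inequalities hold almost everywhere.

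\section{Preliminaries and Problem Formulation}

Spacecraft $i$ has attitude $R_i\in SO(3)$ relative to a common inertial frame. Its angular velocity $\omega_i$, angular momentum $h_i$ and torque $u_i$ are expressed in the body frame, and
\begin{equation}\label{model}
\dot R_i=R_iS(\omega_i),\qquad \dot h_i=-S(\omega_i)h_i+u_i,\qquad h_i=J_i(t)\omega_i,\qquad i=1,\dots,N.
\end{equation}
For differentiable $J_i$ this is $J_i\dot\omega_i+\dot J_i\omega_i=-S(\omega_i)J_i\omega_i+u_i$. When $J_i$ jumps, $h_i$ is continuous and $\omega_i$ may jump.

\head{Assumption 1} Each $J_i(\cdot)$ is symmetric and measurable, and $\underline{J}I\le J_i(t)\le\overline{J}I$ for all $t$, with unknown constants $0<\underline J\le\overline J$.

\medskip
The attitude is also described by modified Rodrigues parameters (MRPs) $\sigma_i$, which obey
$$\dot\sigma_i=G(\sigma_i)\omega_i,\qquad G(\sigma)=\tfrac14\big((1-|\sigma|^2)I+2S(\sigma)+2\sigma\sigma^T\big).$$
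A vector $\sigma\ne0$ and its shadow $-\sigma/|\sigma|^2$ describe the same attitude \cite{sj}. We can therefore take $\sigma_i(0)\in\mathcal B$ for any initial attitude. Whenever $|\sigma_i|$ reaches $3$, we replace $\sigma_i$ by its shadow, whose norm is $1/3$. This event is called a shadow switch, and $\sigma_i$ is taken right-continuous. Direct computation gives the following two properties.

\head{Property 1} The inertial vectors $H_i=R_ih_i$ and $\Omega_i=R_i\omega_i$ satisfy
$$\dot R_i=S(\Omega_i)R_i,\qquad \dot H_i=R_iu_i,\qquad \Omega_i=Q_iH_i,$$
where $Q_i=R_iJ_i^{-1}R_i^T$ is symmetric and $\overline J^{-1}I\le Q_i\le\underline J^{-1}I$.

\head{Property 2} One has $G^TG=\frac1{16}(1+|\sigma|^2)^2I$, so $\|G^{-1}\|\le4$. With $M_i=G(\sigma_i)R_i^T$, one has $\dot\sigma_i=M_i\Omega_i$, and $M_i$ and $M_i^{-1}$ are bounded by absolute constants. Between shadow switches, $\|\dot M_i\|$ is at most an absolute constant times $|\Omega_i|$.

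\medskip
The topology is given by an adjacency matrix $A(t)=(a_{ij}(t))$ with zero diagonal and Laplacian $\mathcal L(t)$. When $a_{ij}(t)>0$, the edge $(j,i)$ is present and spacecraft $i$ receives $\sigma_j(t-\tau_{ij}(t))$. We set $\sigma_j(t)=\sigma_j(0)$ for $t<0$.

\head{Assumption 2} The functions $a_{ij}(t)\in[0,\bar a]$ and $\tau_{ij}(t)\in[0,\bar\tau]$ are measurable. There are $T,\delta>0$ such that, for every $t\ge0$, the edges $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\delta$ contain a directed spanning tree. The constants $\bar a,\bar\tau,T,\delta$ are unknown.

\medskip
The next lemma is a form of the standard contraction estimate \cite{moreau,cao}. We include the proof because uniformity in $\varepsilon$ is needed.

\head{Lemma 1} Under Assumption 2 there are $C_0>0$ and $\gamma_0\in(0,1]$, depending only on $N,\bar a,T,\delta$, with the following property. If $0<\varepsilon\le1$, the $f_i$ are locally integrable, and $\dot z_i=\varepsilon\sum_ja_{ij}(z_j-z_i)+f_i$, then $D=\max_{i,j}|z_i-z_j|$ satisfies
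$$D(t)\le C_0\ee^{-\gamma_0\varepsilon t}D(0)+C_0\int_0^t\ee^{-\gamma_0\varepsilon(t-s)}\sum_i|f_i(s)|\,ds.$$

\head{Proof} Let $p=\lceil1/\varepsilon\rceil$, so that $1\le p\varepsilon\le2$. Call an interval of length $pT$ a block. There are at most $N^N$ rooted spanning trees. Hence one tree serves at least $p/N^N$ of the $p$ consecutive windows of a block, and its edges satisfy $\varepsilon\int a_{ij}\ge\delta/N^N$ over that block.

The transition matrix $\Phi$ of $-\varepsilon\mathcal L$ is row-stochastic. Since $N\bar aI-\mathcal L\ge A\ge0$ entrywise, the Peano--Baker series gives $\Phi\ge\ee^{-2N\bar aT}(I+\varepsilon\int A)$ over a block. So the diagonal entries of $\Phi$, and its entries along the tree, are at least $\eta=\ee^{-2N\bar aT}\min\{1,\delta/N^N\}$.

Among $N^2$ consecutive blocks, some node $r$ is the root at least $N$ times. Consider the set of $i$ for which the $(i,r)$ entry of the transition matrix after $q$ blocks is at least $\eta^q$. This set contains $r$ and never shrinks as $q$ increases. It grows in every block rooted at $r$ until it contains all nodes. After $N^2$ blocks, column $r$ is therefore bounded below by $\eta^{N^2}$. Thus the unforced system never increases $D$, and contracts it by the factor $1-\eta^{N^2}$ within time $2N^2T/\varepsilon$. Since $D$ is a seminorm, variation of constants completes the proof. \done

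\section{Distributed Adaptive Attitude Synchronization}

We first consider the network without a reference attitude.

\head{Definition 1} The spacecraft synchronize at rest if all $R_i(t)$ converge to one constant attitude and all $\omega_i(t)$ converge to zero.

\medskip
Spacecraft $i$ keeps a gain $k_i\in\{1,2,4,\dots\}$, a set point $z_i\in\mathbf R^3$ and a filter state $P_i\in\mathbf R^{3\times3}$:
\begin{equation}\label{filters}
\begin{aligned}
\dot z_i&=k_i^{-3}w_i,\qquad w_i=\sum_ja_{ij}(t)\big(\Pi(\sigma_j(t-\tau_{ij}(t)))-z_i\big), & z_i(0)&=\sigma_i(0),\\
\dot P_i&=k_i(R_i-P_i), & P_i(0)&=R_i(0).
\end{aligned}
\end{equation}
Define the errors
$$e_i=\sigma_i-z_i,\qquad E_i=R_i-P_i,\qquad \xi_i=\tfrac12\sum_{l=1}^3R_i^l\times E_i^l.$$
Given a torque bound $\bar u_i>0$, the controller is
\begin{equation}\label{con}
u_i=-c_i\big(R_i^T\xi_i+k_i^{-3}G^{-1}(\sigma_i)e_i\big),\qquad c_i=\bar u_i/19.
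\end{equation}
By convexity, $z_i\in\mathcal B$ and $\|P_i\|\le1$. Hence $|e_i|\le4$ and $|\xi_i|\le\frac32\|E_i\|\le3$, which gives $|u_i|\le\bar u_i$.

The gain is driven by the signals
\begin{equation}\label{mon}
\dot v_i=R_iu_i,\qquad \dot n_i=-n_i+|w_i|,\qquad m_i=|e_i|+\|E_i\|+n_i,
\end{equation}
with $v_i(0)=0$ and $n_i(0)=0$. Let
$$W_k(t)=\ee^{-t/k^4}+\varphi(t).$$
Theorem 1 uses $\varphi\equiv0$. For Section 4 we also allow any continuous log-convex $\varphi:[0,\infty)\to(0,1]$. The adaptive law starts from $k_i(0)=1$ and doubles $k_i$ immediately after each time $t$ at which
\begin{equation}\label{upd}
|v_i(t)|=\sqrt{k_i}\qquad\text{or}\qquad m_i(t^-)=2^{k_i}W_{k_i}(t).
\end{equation}
Thus $k_i$ is left-continuous. A shadow switch changes $|e_i|$ from at least $2$ to at most $4/3$, so $m_i$ only jumps downwards. Both thresholds increase strictly with $k_i$. Consequently, at all times,
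\begin{equation}\label{inv}
|v_i(t)|\le\sqrt{k_i(t)},\qquad m_i(t)\le2^{k_i(t)}W_{k_i(t)}(t).
\end{equation}

Between switches, the closed loop is a locally Lipschitz retarded equation with measurable time dependence. The torques and the $m_i$ are bounded, so $\omega_i$ and $v_i$ are bounded on bounded intervals. Since $2^kW_k(t)\ge2^k\ee^{-t}$, each bounded interval contains only finitely many doublings and shadow switches. The solution therefore exists for all $t\ge0$ and is unique.

From now on, $C$ denotes a positive constant that may change from line to line. It depends only on $N$, the constants in Assumptions 1 and 2, the $\bar u_i$, and a bound $\bar h$ on the $|h_i(0)|$. In particular, it does not depend on the gains, on time, or on $\varphi$. A gain is called large if it exceeds a suitable constant of this kind.

The next two lemmas concern a single spacecraft, so the index $i$ is dropped. Since $H=H(0)+v$, (\ref{inv}) gives
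\begin{equation}\label{spin}
|H|+|\Omega|\le C\sqrt k.
\end{equation}
Property 1 and the identity $\sum_lR^l\times(\Omega\times R^l)=2\Omega$ give
\begin{equation}\label{loop}
\dot E=S(\Omega)R-kE,\qquad \dot\xi=\Omega-k\xi+\rho,\qquad \dot H=-c\,(\xi+k^{-3}M^{-1}e),
\end{equation}
where $\rho=\frac12\sum_l(\Omega\times R^l)\times E^l$ satisfies $|\rho|\le\frac32|\Omega|\,\|E\|$.

The first lemma bounds the unmeasured momentum by measured signals.

\head{Lemma 2} Under Assumption 1, $|H(t)|\le Ck(t)\sup_{[t-1,t]}m$ for $t\ge1$.

\head{Proof} Let $\bar m$ be the supremum. Integrate the equation for $\xi$ over $[t-1,t]$. Since $k$ is nondecreasing, (\ref{spin}) yields $|\int_{t-1}^t\Omega|\le Ck(t)\bar m$. The equation for $H$ gives $|H(s)-H(t)|\le C\bar m$ on this interval. Therefore $|(\int_{t-1}^tQ)H(t)|\le Ck(t)\bar m$. The claim follows from $\int_{t-1}^tQ\ge\overline J^{-1}I$. \done

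\head{Lemma 3} Let Assumption 1 hold and let $k$ be large. Suppose that the gain is doubled to $k$ at time $t_0$ and equals $k$ on $(t_0,t_1]$. Then, for $t\in[t_0,t_1]$, one has $|v(t)|<\sqrt k$ and
\begin{equation}\label{iss}
|e(t)|+\|E(t)\|\le C\big(m(t_0)+k|H(t_0)|\big)\ee^{-\frac{t-t_0}{2k^2}}+\frac{C}{k^3}\int_{t_0}^t\ee^{-\frac{t-s}{2k^2}}|w(s)|\,ds.
\end{equation}

\head{Proof} Put $y=(k/c)H-\xi$. By (\ref{loop}),
\begin{equation}\label{y}
\dot y=-\Omega-k^{-2}M^{-1}e-\rho,\qquad \Omega=\frac ckQ(y+\xi).
\end{equation}
Let $\gamma=c/(2\overline J)$. Using (\ref{spin}) to bound $\rho$, we obtain, for some constant $C_1$,
$$\begin{aligned}
\frac{d}{dt}|y|&\le-\frac{2\gamma}k|y|+C\sqrt k\,\|E\|+\frac C{k^2}|e|,\\
\frac d{dt}\|E\|&\le-k\|E\|+|\Omega|\le-k\|E\|+\frac{C_1}k\big(|y|+\|E\|\big).
\end{aligned}$$
Hence, for large $k$, the function $U=|y|+(\gamma/C_1)\|E\|$ satisfies
\begin{equation}\label{U}
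\dot U\le-\frac\gamma kU+\frac C{k^2}|e|,\qquad U(t)\le U(t_0)\ee^{-\gamma(t-t_0)/k}+\frac Ck.
\end{equation}
The second inequality uses $|e|\le4$ and the fact that shadow switches do not affect $U$.

Since $\big|U-(k/c)|H|\big|\le C$, it follows that $|H(t)|\le|H(t_0)|+C$. By (\ref{inv}), $|v(t_0)|\le\sqrt{k/2}$. So $|v(t)|\le\sqrt{k/2}+2\bar h+C<\sqrt k$ for large $k$, which is the first claim.

Next put $x=e+My$. Since $\dot e=M\Omega-k^{-3}w$, the term $M\Omega$ cancels in $\dot x$. Between shadow switches,
$$\dot x=-k^{-2}x+k^{-2}My+\dot My-M\rho-k^{-3}w.$$
By (\ref{y}), $|\Omega|\le CU/k$, so $|\dot My|+|M\rho|\le CU^2/k$. Thus there is a constant $C_2\ge1$ such that $|My|\le C_2U$ and
$$\begin{aligned}
\frac d{dt}|x|&\le-k^{-2}|x|+C_2\big(k^{-2}U+k^{-1}U^2\big)+k^{-3}|w|,\\
\dot U&\le-\gamma k^{-1}U+C_2k^{-2}\big(|x|+U\big).
\end{aligned}$$
Define
$$V=|x|+\frac U{2C_2},\qquad \beta=\min\Big\{\frac\gamma{4C_2^2},\frac1{4C_2}\Big\}.$$
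When $U\le\beta$ and $k$ is large,
\begin{equation}\label{V}
\dot V\le-\frac{|x|}{2k^2}-\Big(\frac\gamma{4C_2k}-\frac{C_2+1}{k^2}\Big)U+\frac{|w|}{k^3}\le-\frac V{2k^2}+\frac{|w|}{k^3}.
\end{equation}
A shadow switch with $U\le\beta$ changes $|x|$ from at least $2-\frac14$ to at most $\frac43+\frac14$, so it decreases $V$.

For large $k$, (\ref{U}) gives $\dot U<0$ whenever $U\ge\beta/2$. Hence the condition $U\le\beta$ persists once it holds. If $U(t_0)\le\beta$, we integrate (\ref{V}) from $t_0$.

Suppose instead that $U(t_0)>\beta$. By (\ref{spin}), $U(t_0)\le Ck^{3/2}$. So (\ref{U}) shows that, for large $k$, the initial interval on which $U\ge\beta$ has length at most $k^2$. On that interval $V\le4+CU(t_0)\le CV(t_0)$, because $U(t_0)>\beta$. We integrate (\ref{V}) from its endpoint. In both cases,
$$V(t)\le CV(t_0)\ee^{-\frac{t-t_0}{2k^2}}+k^{-3}\int_{t_0}^t\ee^{-\frac{t-s}{2k^2}}|w(s)|\,ds.$$
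Finally, $|e|+\|E\|\le CV$ and $V(t_0)\le C(m(t_0)+k|H(t_0)|)$. This proves (\ref{iss}). \done

\head{Theorem 1} Let Assumptions 1 and 2 hold, and let $\bar u_i>0$ be arbitrary. Apply (\ref{filters})--(\ref{upd}) with $\varphi\equiv0$ to (\ref{model}). For every $\bar h$ there are constants $K,C,\lambda>0$ such that, for all initial attitudes and all $|h_i(0)|\le\bar h$:
\begin{itemize}
\item[(i)] $|u_i(t)|\le\bar u_i$ and $k_i(t)\le K$ for all $t$, and only finitely many switches occur;
\item[(ii)] the spacecraft synchronize at rest, and for some $\sigma^*\in\mathcal B$,
$$|\sigma_i(t)-\sigma^*|+|\omega_i(t)|+|u_i(t)|\le C\ee^{-\lambda t},\qquad t\ge0,\quad i=1,\dots,N.$$
\end{itemize}
These constants depend on the inertias only through $\underline J$ and $\overline J$. Moreover:
\begin{itemize}
\item[(iii)] for each $\epsilon>0$ there is $\iota>0$ such that, if $\bar\sigma\in\mathcal B$ and $|\sigma_i(0)-\bar\sigma|+|h_i(0)|\le\iota$ for all $i$, then $|\sigma_i(t)-\bar\sigma|\le\epsilon$ for all $i$ and $t$.
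\end{itemize}

\head{Proof} Steps 1--4 are valid for every allowed $\varphi$. Let $K$ be a large power of two, and let $t_1$ be any time such that all gains are at most $K$ on $[0,t_1]$. Write
$$W=W_K,\qquad \lambda=K^{-4},\qquad B=2^{K/2},\qquad \|f\|_W=\sup_{0\le t\le t_1}|f(t)|/W(t).$$
Define the finite numbers
$$\hat w=\max_i\|w_i\|_W,\qquad \hat e=\max_i\big\|\,|e_i|+\|E_i\|\,\big\|_W.$$
For $t<0$ put $z_i=\sigma_i(0)$ and $e_i=w_i=0$. Until $K$ is fixed in Step 4, the constants $C$ are independent of $K$. They never depend on $t_1$.

\medskip
{\it Step 1: the weight.} The function $\varphi(s)\ee^{\lambda s}$ is convex, so on $[0,t]$ it is at most $1+\varphi(t)\ee^{\lambda t}$. Therefore
\begin{equation}\label{W}
W(s)\le2\ee^{\lambda(t-s)}W(t),\qquad 0\le s\le t.
\end{equation}
Suppose that $f\ge0$ vanishes for negative times and $\int_{t-1}^tf\le bW(t)$ on $[0,t_1]$. Splitting the integral into unit intervals gives, for $2\lambda\le\mu\le1$,
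\begin{equation}\label{conv}
\int_0^t\ee^{-\mu(t-s)}f(s)\,ds\le2bW(t)\sum_{q\ge0}\ee^{-\mu q/2}\le\frac{Cb}\mu W(t).
\end{equation}
By (\ref{W}), the final bound also holds when $f\le bW$ pointwise.

\medskip
{\it Step 2: the network.} Let $s_i$ be the last time in $[0,t_1]$ at which $k_i\le K/2$. By (\ref{inv}),
\begin{equation}\label{low}
m_i(t)\le BW(t),\qquad 0\le t\le s_i.
\end{equation}
We treat every spacecraft as if its gain were $K$, by writing
\begin{equation}\label{split}
\dot z_i=K^{-3}w_i+d_i,\qquad w_i=\sum_ja_{ij}(z_j-z_i)+r_i.
\end{equation}
Here $d_i=(k_i^{-3}-K^{-3})w_i$ vanishes after $s_i$, and $|d_i|\le|w_i|$. If $t-1<s_i$ and $t'=\min\{t,s_i\}$, then $\int_{t-1}^t|d_i|\le\ee\,n_i(t')$. Hence (\ref{W}) and (\ref{low}) give
\begin{equation}\label{d}
\int_{t-1}^t|d_i|\le CBW(t),\qquad 0\le t\le t_1.
\end{equation}
Since $\Pi$ is nonexpansive and $z_j\in\mathcal B$,
$$|r_i(t)|\le\sum_ja_{ij}(t)\Big(|e_j(t-\tau_{ij}(t))|+\int_{t-\bar\tau}^t|\dot z_j|\Big).$$
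By (\ref{W}), (\ref{split}) and (\ref{d}), this implies $\|r_i\|_W\le C(\hat e+K^{-3}\hat w+B)$.

Apply Lemma 1 with $\varepsilon=K^{-3}$ and $f_i=K^{-3}r_i+d_i$. Then use (\ref{conv}) with $\mu=\gamma_0K^{-3}$, which is at least $2\lambda$ for large $K$. Since $D(0)\le2$ and $|w_i|\le CD+|r_i|$, we obtain
\begin{equation}\label{gain1}
\|D\|_W+\hat w\le C\big(\hat e+K^{-3}\hat w+K^3B\big).
\end{equation}

\medskip
{\it Step 3: the individual spacecraft.} We have $|H_i(s_i)|\le CKBW(s_i)$. For $s_i\ge1$ this follows from Lemma 2, (\ref{W}) and (\ref{low}). For $s_i<1$ it follows from (\ref{spin}) and $W(s_i)\ge1/\ee$.

Use (\ref{low}) on $[0,s_i]$. If $s_i<t_1$, use Lemma 3 on $[s_i,t_1]$. By (\ref{W}), the first term in (\ref{iss}) is at most $CK^2BW(t)$. By (\ref{conv}) with $\mu=1/(2K^2)$, the second is at most $CK^{-1}\hat wW(t)$. Thus
\begin{equation}\label{gain2}
\hat e\le C\big(K^2B+K^{-1}\hat w\big).
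\end{equation}

\medskip
{\it Step 4: the gains stop.} Substitute (\ref{gain2}) into (\ref{gain1}). For large $K$, the terms in $\hat w$ on the right are absorbed by the left side. Also $\|n_i\|_W\le C\hat w$, by (\ref{conv}) with $\mu=1$. Therefore
\begin{equation}\label{main}
D(t)+|w_i(t)|+m_i(t)\le CK^32^{K/2}\,W(t),\qquad 0\le t\le t_1.
\end{equation}
Fix $K$ so large that, in addition, $CK^32^{K/2}<2^K$.

Suppose that some gain is doubled from $K$, and take $t_1$ to be the first time at which this happens. The first equality in (\ref{upd}) is excluded by Lemma 3, and the second by (\ref{main}). This is a contradiction. So all gains remain at most $K$, and (\ref{main}) holds for all $t\ge0$. Absorb $K$ into $C$. Using (\ref{con}), Lemma 2 for $t\ge1$ and (\ref{spin}) for $t<1$, we get
\begin{equation}\label{final}
D(t)+|w_i(t)|+|e_i(t)|+|\omega_i(t)|+|u_i(t)|\le CW(t),\qquad t\ge0.
\end{equation}

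\medskip
{\it Step 5: convergence and stability.} Now let $\varphi\equiv0$, so that $W(t)=\ee^{-\lambda t}$. Since $|\dot z_i|\le|w_i|$, each $z_i$ converges at rate $\lambda$. The limits coincide because $D\to0$. Together with (\ref{final}), this proves (ii). Shadow switches cease because $e_i\to0$, which completes (i).

For (iii), take $\bar h=1$ and $\iota\le1$, and put
$$X(t)=\max_i\sup_{0\le s\le t}\big(|\sigma_i-\bar\sigma|+|z_i-\bar\sigma|+|H_i|+\|E_i\|\big)(s).$$
No shadow switch occurs while $X<2$. During that time, (\ref{filters}), (\ref{loop}) and Property 2 give $X(t)\le C\iota+C\int_0^tX$, and hence $X(t)\le C\iota\ee^{Ct}$. By (ii), $|\sigma_i(t)-\sigma_i(t')|\le C\ee^{-\lambda t'}$ for $t\ge t'$. Choose $t'$ so that this bound is below $\epsilon/2$. Then choose $\iota$ so that $C\iota\ee^{Ct'}<\min\{1,\epsilon/2\}$. \done

\head{Remark 1} Constant inertias and a fixed, delay-free graph with a spanning tree satisfy Assumptions 1 and 2. Part (ii) gives $\sigma_i-\sigma_j\to0$ and $\dot\sigma_i-\dot\sigma_j\to0$. Theorem 1 therefore covers the synchronization problem of \cite{liduan}, with a different controller, as well as the velocity-free version raised there. Part (iii) rules out the trivial solution in which all spacecraft turn to a preassigned attitude.

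\medskip
For constant inertia, a memoryless proportional-derivative (PD) law regulates the attitude without knowledge of the inertia \cite{wen}. Under Assumption 1 this is no longer possible. The failure occurs at every unsynchronized rest state, so it is not the usual topological obstruction on $SO(3)$.

\head{Theorem 2} Let $N=2$, with the single edge $(1,2)$ and no delay. Let $u_1=\kappa_1(R_1,\omega_1)$ and $u_2=\kappa_2(R_2,\omega_2,R_1,\omega_1)$ be locally Lipschitz, and not necessarily bounded. For every initial state with $R_1(0)\ne R_2(0)$ and zero rates, there are inertias satisfying Assumption 1 for which the spacecraft do not synchronize at rest.

\head{Proof} If $\kappa_1(R_1(0),0)=0$, spacecraft 1 stays at rest. If the initial torque of spacecraft 2 also vanishes, neither spacecraft moves. It therefore suffices to consider one spacecraft, starting at rest at $R_0$, with $\dot H=g(R,\Omega)$, where $g$ is locally Lipschitz and $g_0=g(R_0,0)\ne0$. We construct an inertia for which it does not come to rest.

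Let $\bar g=\max\{|g(R,\Omega)|:R\in SO(3),\,|\Omega|\le1\}$, $L=12\pi\bar g$ and $T_0=10L/|g_0|$. Choose $\varrho\in(0,1]$ such that $|g-g_0|\le|g_0|/2$ whenever $\|R-R_0\|\le\varrho$ and $|\Omega|\le\varrho$. Choose $\Lambda>3L\max\{1,T_0\}/\varrho$. Starting from $R=R_0$ and $|H|\le2L$, perform the following cycle.

(a) Use $J=\Lambda I$ until $|H|=3L$. While $|H|\le3L$ and at most $T_0$ has elapsed, the state stays in the above neighborhood. There the component of $H$ along $g_0$ grows at rate at least $|g_0|/2$. So this phase ends within time $T_0$. It lasts at least $L/\bar g$.

(b) Keep $J=\Lambda I$ until $|H|=L$. If this never happens, then $|\omega|>L/\Lambda$ for as long as the solution exists, and we are done.

(c) Choose orthonormal vectors $p$ and $q$, each at angle $\pi/4$ to the current $H$. By the Euler angle decomposition, prescribing $\Omega=p$, then $q$, then $p$ returns $R$ to $R_0$ within time $6\pi$. Meanwhile $H$ changes by at most $6\pi\bar g=L/2$. Hence $H^T\Omega\ge L/5$ and $|H|\le3L/2$. This motion is produced by the inertia
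$$J=R^T\Big(\frac{HH^T}{H^T\Omega}+I-\Omega\Omega^T\Big)R,$$
because the matrix in parentheses is positive definite and maps $\Omega$ to $H$. By compactness, its eigenvalues lie between positive bounds that depend only on $L$.

Repeating the cycle defines a function $J(t)$ satisfying Assumption 1. By uniqueness, the constructed motion is the closed-loop solution for this $J(t)$. Every cycle lasts at least $L/\bar g$ and contains a time at which $|\omega|=3L/\Lambda$. Hence $\omega\not\to0$. \done

\section{Distributed Adaptive Attitude Tracking}

Now let a virtual leader, labeled $N+1$, transmit a reference $\sigma^r(t)\in\mathcal B$ to some of the spacecraft. Assume that $\sigma^r$ is twice differentiable, with $\dot\sigma^r$ and $\ddot\sigma^r$ bounded. The leader receives nothing, so it is the root of every spanning tree of the enlarged graph. The controller is unchanged, except that the sum defining $w_i$ includes $j=N+1$, with $\sigma_{N+1}=\sigma^r$.

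\head{Definition 2} The spacecraft track the reference if $\sigma_i-\sigma^r\to0$ and $G(\sigma_i)\omega_i-\dot\sigma^r\to0$ for $i=1,\dots,N$.

\head{Theorem 3} Let $\sigma^r$ be as above, and let the enlarged graph satisfy Assumption 2.
\begin{itemize}
\item[(i)] Let Assumption 1 hold. Suppose that $|\dot\sigma^r(t)|\le\nu\varphi(t)$, where $\varphi$ is the function used in $W_k$ and $\nu$ is unknown. Then (\ref{filters})--(\ref{upd}) keep the gains bounded, respect the torque bounds, and give
$$|\sigma_i(t)-\sigma^r(t)|+|\omega_i(t)|\le C\big(\ee^{-\lambda t}+\varphi(t)\big).$$
The constants $C,\lambda>0$ depend on $\nu$ and on the same data as in Theorem 1, but not on $\varphi$.
\item[(ii)] If $\dot\sigma^r\to0$, then there is an allowed $\varphi$, tending to zero, with $|\dot\sigma^r|\le\nu\varphi$ for some $\nu$. With this $\varphi$ the spacecraft track the reference, for all initial states and all inertias satisfying Assumption 1.
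\item[(iii)] If $\dot\sigma^r\not\to0$, then there is a smooth inertia $j(t)I$, with $1\le j\le2$, for which no bounded torque makes a spacecraft track the reference. This holds even if $j(\cdot)$ and $\sigma^r(\cdot)$ are known in advance.
\end{itemize}

\head{Proof} (i) Put $z_{N+1}=\sigma^r$, $d_{N+1}=\dot\sigma^r$ and $e_{N+1}=w_{N+1}=r_{N+1}=0$. Then $z_{N+1}\in\mathcal B$, and the leader satisfies (\ref{split}). It also satisfies (\ref{d}), because $|d_{N+1}|\le\nu W$. So Step 2 of the proof of Theorem 1 applies with $D$ taken over all $N+1$ nodes. Steps 1, 3 and 4 are unchanged. The claim follows from (\ref{final}) and $|\sigma_i-\sigma^r|\le|e_i|+D$.

(ii) Let $\bar s=\sup|\dot\sigma^r|$. Choose $0=T_0<T_1<\cdots$, tending to infinity, such that $|\dot\sigma^r(t)|\le2^{-q}\bar s$ for $t\ge T_q$. Put
$$\varphi(t)=\sum_{q\ge1}2^{-q}\ee^{-t/T_q}.$$
This function is continuous and log-convex, takes values in $(0,1]$, and tends to zero. On $[T_{q-1},T_q]$ we have $|\dot\sigma^r|\le2^{1-q}\bar s\le2\ee\bar s\,\varphi$. Hence (i) applies and gives tracking.

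(iii) The function $\omega^r=G^{-1}(\sigma^r)\dot\sigma^r$ is bounded and uniformly continuous, and does not tend to zero. Choose times with $t_{q+1}\ge t_q+2$ and $\inf_q|\omega^r(t_q)|>0$. Choose a smooth $j$ with values in $[1,2]$ such that $j(t_q)=1$ and $j(t_q+1/q)=2$. For this inertia $\dot h=u$, so a bounded torque gives $h(t_q+1/q)-h(t_q)\to0$. Tracking would imply $\omega-\omega^r\to0$, and therefore
$$h(t_q+1/q)-h(t_q)=2\omega^r(t_q+1/q)-\omega^r(t_q)+o(1)=\omega^r(t_q)+o(1).$$
This is a contradiction. \done

\head{Remark 2} A constant reference is tracked exponentially with $\varphi\equiv0$. A reference in $\mathcal B$ that keeps moving with $|\dot\sigma^r|\le\varphi_0\le1$ is covered by $\varphi\equiv\varphi_0$. The ultimate error is then at most $C\varphi_0$, with $C$ independent of $\varphi_0$. By (iii), exact tracking of such references with bounded torque needs a further restriction on the inertia, such as those in \cite{liduan,thakur,cai}.

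\section{An Example}

The following calculation is an instance of classical parametric resonance, and shows that the inertia variation is not a harmless perturbation. Let spacecraft 1 be at rest. Let spacecraft 2, with inertia $j(t)I$, differ from it by a small angle $\vartheta$ about a fixed axis. The PD law $u=-\vartheta-\dot\vartheta$ gives
$$\dot\vartheta=h/j(t),\qquad \dot h=-\vartheta-h/j(t).$$
This system is exponentially stable for every constant $j>0$.

Start from $(\vartheta,h)=(-a,0)$, and put $\alpha=(\pi-\arccos\frac16)/\sqrt{35}$. With $j=9$, the state reaches $(0,3\ee^{-\alpha}a)$ after time $18\alpha\approx5.29$. With $j=1$ for a further time $2\pi/(3\sqrt3)\approx1.21$, it reaches $(\chi a,0)$, where
$$\chi=3\exp\Big(-\alpha-\frac\pi{3\sqrt3}\Big)\approx1.22.$$
The two durations do not depend on $a$. Repeating them periodically therefore multiplies the amplitude by $\chi>1$ in each period, and the synchronized state is unstable. This inertia satisfies Assumption 1. By Theorem 1, the controller (\ref{filters})--(\ref{upd}) synchronizes the same pair exponentially, without measuring $\dot\vartheta$ and under any torque bound.

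\section{Conclusions}

Attitude synchronization does not require the inertias to be constant, slowly varying or continuous. Unknown positive upper and lower bounds suffice for exponential synchronization at rest from every initial state. The controller uses attitudes only, respects any torque bound, and works on uniformly connected directed networks with bounded delays. For this class of inertias, locally Lipschitz time-invariant memoryless laws fail. Among the references of Section 4, exactly those whose rate tends to zero can be tracked with bounded torque.

The analysis assumes exact attitude measurements in a common frame and no external disturbances. Its constants are conservative, and no claim is made about practical tuning. Persistent noise or disturbance torques could trigger the tests (\ref{upd}) indefinitely, so a version of these tests that tolerates them is a natural next problem.

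\end{document}
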